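# Agreement Without Communication in Monotone DR-Submodular Maximization: An Exponential Barrier for Query-Efficient Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for monotone DR-submodular maximization communicate both to learn the global gradient and to keep the nodes' decisions together. We ask how close the local gradients must be before the nodes can agree on a $(1-1/e-\epsilon)$-approximate solution without communicating. For concave objectives, a polynomially small gap suffices. We show that for DR-submodular objectives in high dimension, methods with polynomially many oracle queries need an exponentially small gap. On smooth instances with condition number $\exp(O(\log^2(1/\epsilon)))$ and dimension $\exp(O(1/\epsilon))$, a gap of $\exp(-\Omega(1/\epsilon))$ already forces half the network diameter in communication rounds. Conversely, at this condition number and in every dimension, a variant of continuous greedy with a shared random seed needs no communication when the gap is $\exp(-\tilde O(1/\epsilon))$. The barrier comes from the query budget: with exponentially many queries in the dimension, a polynomially small gap suffices again.

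## 1 Introduction

Consider a connected network of $n$ nodes that jointly solve

$$\max_{x\in\mathcal C}\;F(x)=\frac1n\sum_{i=1}^nF_i(x), \tag{1}$$

where $\mathcal C\subset\mathbb R^d_+$ is compact and convex, and each $F_i$ is a smooth monotone DR-submodular function available only to node $i$. The DeGTFW method of Xie et al. (2019) attains $(1-1/e)F(x^*)-\epsilon$ in $O(1/\epsilon)$ communication rounds. It averages two vectors across the network. The first tracks the global gradient. The second is the iterate, and averaging it makes the nodes' outputs agree (their Lemma 2).

These two tasks can be separated. Suppose that nearly nothing is left to track, because the local gradients differ by at most $\delta$ everywhere. Every node can then find a good solution alone. *How small must $\delta$ be for the nodes to find nearly the same solution without communicating?*

For concave objectives, each node can subtract $\frac\epsilon2\|x\|^2$ and maximize, and the outputs are within $\delta/\epsilon$ of each other. One might expect similar behavior for (1), because the ratio $1-1/e$ is also attained by maximizing a concave surrogate of $F$. This expectation is correct when queries are unlimited. We show that it fails by an exponential factor when they are not.

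Let $\kappa$ bound the Lipschitz and smoothness constants, after scaling so that $\mathcal C$ lies in the unit ball and $F(x^*)\ge1/2$. Let $\Delta$ be the permitted expected distance between outputs. Our contributions are as follows.

- **A dimension-free stable method.** With a shared seed and $\mathrm{poly}(\kappa/\epsilon)$ gradients per node, no communication is needed if $\delta\le\Delta\exp(-O(\epsilon^{-1}\log^3(\kappa/\epsilon)))$. A deterministic version has exponent $O(\epsilon^{-2}\log^2(\kappa/\epsilon))$.
- **A lower bound with a matching exponent.** For some $\kappa=\exp(O(\log^2(1/\epsilon)))$ and $\Delta=1/\kappa$, a gap $\delta=\exp(-\Omega(1/\epsilon))$ forces half the diameter in rounds. This holds for every randomized method with $Q$ queries and unlimited message size, provided $d\ge\kappa^5\delta^{-2}\ln Q$. With fewer rounds, the expected $\ell_1$ distance between two outputs is at least half their $\ell_1$ norm. Polynomial $\kappa$ suffices for the exponent $\epsilon^{-(1-\nu)}$, for any small fixed $\nu>0$.
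- **The roles of dimension and queries.** Standard tools show that the restrictions on $d$ and $Q$ cannot be dropped. For the quasi-polynomial $\kappa$ above, a shared seed and polynomially many queries, the critical gap is $\max\{d^{-1/2},e^{-\tilde\Theta(1/\epsilon)}\}$, up to factors polynomial in $\kappa$ and $\log d$.

## 2 Related Work

**Decentralized submodular maximization.** Mokhtari et al. (2018) gave a decentralized continuous greedy method. Xie et al. (2019) reduced its communication by gradient tracking, and Gao et al. (2021) reduced the sample complexity. Recent online results include Wan et al. (2026) and Lu et al. (2026). For convex problems, Arjevani and Shamir (2015) study how similarity of the local objectives affects communication. We know of no earlier bound on the similarity needed for agreement in (1).

**Reproducibility and stability.** For smooth convex minimization with gradient errors $\delta$, Ahn et al. (2022) obtain squared deviation $\Theta(\delta^2/\epsilon^2)$ for first-order iterative methods. Zhang et al. (2023) obtain reproducibility through regularization. Attia and Koren (2021) prove exponential instability of one particular convex method, accelerated gradient descent. Impagliazzo et al. (2022) use shared randomness to make outputs identical.

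For submodular set functions, McMeel and Yoshida (2020) bound the sensitivity of greedy-type algorithms to deleting an element. Fu et al. (2026) prove a trade-off between queries and recourse when elements arrive. That result is the closest in spirit to ours, but a new element can change the problem substantially. In our setting the feasible set is fixed and the gradient changes by an exponentially small amount.

**Techniques.** Our method combines gradients at a look-ahead point and multiplicative growth (Ene et al., 2019) with averaging along a ray (Filmus and Ward, 2014; Zhang et al., 2022). Our hard instance hides its optimum in the manner of Vondrák (2013). Its outer form, an exponential of total mass minus layered convex penalties, follows Li et al. (2020). The new ingredient is a switch that doubles a hidden perturbation from one layer to the next while preserving DR-submodularity.

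## 3 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean. Vector inequalities and the minimum $\wedge$ are coordinatewise. The domain is a box $\mathcal X=\{x:0\le x\le u\}$.

A differentiable $f$ is *monotone* if $\nabla f\ge0$, and *DR-submodular* if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$. Such functions satisfy the standard inequality (see Xie et al., 2019, Eq. (33))

$$\langle\nabla f(y),v\rangle\ge f(v)-f(y)\qquad(y,v\in\mathcal X). \tag{2}$$

**Model.** A query by node $i$ at $x\in\mathcal X$ returns $F_i(x)$ and $\nabla F_i(x)$. In one round, neighbors exchange messages of any size. The nodes know the graph, $\mathcal X$, $\mathcal C$ and all parameters, and they may share a random seed. Local computation is not charged.

**Definition 1.** Outputs $x_1,\dots,x_n\in\mathcal C$ form an *$(\epsilon,\Delta)$-solution* if, for all $i,i'$,

$$\mathbb EF(x_i)\ge(1-1/e-\epsilon)F(x^*),\qquad \mathbb E\|x_i-x_{i'}\|\le\Delta .$$

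Throughout, $0<\epsilon\le1/2$, $0<\Delta\le1$ and $\kappa\ge2$.

## 4 Stable Continuous Greedy

Each node runs Algorithm 1 on its own function $f=F_i$. Every step depends on its inputs in a Lipschitz way, and the number of steps grows only logarithmically with $\kappa$.

The method takes integers $k,P\ge1$ and sets

$$\lambda=\frac\epsilon{100},\qquad\theta=\frac1{\lceil600\kappa^2/\epsilon\rceil},\qquad T=\Big\lceil\frac{70(k+2)}\epsilon\ln\frac5\theta\Big\rceil .$$

We write $\hat z$ for $z\in[0,1]$ rounded up to a multiple of $\theta$.

**Algorithm 1 (Stable Continuous Greedy).**

1. Set $c=\theta(\nabla f(0)+d^{-1/2}\mathbf 1)$, $b=0$ and $s=1$.
2. Repeat the following phase $P$ times.
   - Set $x^0=0$ and $\mu_t(z)=kz^{k-1}e^{szt/T}$. For $t=0,\dots,T-1$, compute
   $$g^t=\int_0^1z\,\mu_{t+1}(z)\,\nabla f\big((b+s\hat zx^t+c)\wedge u\big)\,dz,$$
   $$U_t(v)=\sum_{l=1}^dg^t_l\int_0^{v_l}\Big(1+\frac{w}{T(x^t_l+c_l)}\Big)^{-(k+2)}dw,$$
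   $$v^t=\arg\max_{v\in\mathcal C}\Big\{U_t(v)-\frac\lambda2\|v\|^2\Big\},\qquad x^{t+1}=x^t+\frac{v^t}T .$$
   - Draw $z\in[0,1]$ with density $kz^{k-1}$ from the shared seed. Update $b\leftarrow b+szx^T$, and then $s\leftarrow s(1-z)$.
3. Output $b+sx^T$.

The integral $g^t$ is a weighted sum of $1/\theta$ gradients. The vector $v^t$ maximizes a separable strongly concave function over $\mathcal C$, so the method is not projection-free. When $P=1$, the output is $x^T$ and does not depend on the seed.

## 5 Analysis

We call (1) a *$(d,\kappa,\delta)$-instance* if the following assumptions hold. All proofs are in Appendix A.

**Assumption 1.** The set $\mathcal C\subset\mathcal X\subset\mathbb R^d$ is compact and convex, $\|x\|\le1$ on $\mathcal C$, and $F(x^*)\ge1/2$.

**Assumption 2.** Each $F_i$ is monotone, DR-submodular, $\kappa$-Lipschitz and $\kappa$-smooth on $\mathcal X$, with $F_i(0)=0$.

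**Assumption 3.** For all $i,i'$ and $x\in\mathcal X$, we have $\|\nabla F_i(x)-\nabla F_{i'}(x)\|\le\delta$.

### 5.1 Upper Bound

The first lemma shows that a randomly shortened phase makes the progress of ideal continuous greedy, up to a small error.

**Lemma 1.** *Let $f$ satisfy Assumption 2, with $f^*=\max_{\mathcal C}f\ge1/4$. A phase that starts with $b\in(1-s)\mathcal C$ produces $x^T\in\mathcal C$ with*

$$\mathbb E_z\big[e^{sz}\big(f^*-f(b+szx^T)\big)\big]\le f^*-f(b)+s\epsilon f^*/8 .$$

**Lemma 2.** *On a $(d,\kappa,\delta)$-instance, and for every value of the seed, the outputs of any two nodes are within distance $(k\kappa/\epsilon)^{O(PT)}\delta$.*

**Theorem 1.** *There is a universal constant $C_0$ such that Algorithm 1 finds an $(\epsilon,\Delta)$-solution of every $(d,\kappa,\delta)$-instance, with no communication and $\mathrm{poly}(\kappa/\epsilon)$ queries per node, in each of the following cases.*

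*(a) Shared seed: $k=1$, $P=\lceil\log_2(4/\epsilon)\rceil$, and $\delta\le\Delta\exp(-C_0\epsilon^{-1}\ln^3(\kappa/\epsilon))$.*

*(b) Deterministic: $k=\lceil8/\epsilon\rceil$, $P=1$, and $\delta\le\Delta\exp(-C_0\epsilon^{-2}\ln^2(\kappa/\epsilon))$.*

### 5.2 Lower Bound

We construct two nearly equal functions $F^+$ and $F^-$ on flows through a layered graph. Each vertex has a plus label and a minus label. Their difference is tiny in the first layer and doubles from layer to layer. The two functions differ only in which labels they use in the first layer.

Every later layer contains a switch, common to both functions, that selects its labels according to the query. A query that knows only the plus labels of one layer is shown only the plus labels of the next. The two nodes therefore end up optimizing against very different labels.

**Parameters.** Let $\epsilon$ be below a small universal constant, and let

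$$\frac1{\ln(1/\epsilon)}\le\nu\le\frac14,\qquad\exp\Big(-\frac{\epsilon^{-(1-\nu)}}{5000}\Big)\le\delta\le1,\qquad Q\ge3. \tag{3}$$

Let $J$ be the largest even integer with $400\epsilon J^{1+\nu}\le1$. With a universal constant $C_1\ge5$ fixed in Section A.4, put

$$\eta=J^{-2},\quad\alpha=\nu/C_1,\quad\ell=\frac{5\ln J}{\alpha},\quad K=\lceil J^5e^{2\ell}\rceil,\quad\kappa=J^5K^2,$$

$$\gamma=\delta/\kappa,\quad\gamma_j=\min\{1,2^{j-1}\gamma\},\quad m=\lceil J^8K^4\gamma^{-2}\ln Q\rceil .$$

**The constraint.** Take $m$ disjoint copies of a directed graph with layers $0,\dots,J$, each of $K$ vertices, and all edges between consecutive layers. The coordinates are the $d_0=mJK^2$ edges, and $\mathcal X=[0,1]^{d_0}$. The set $\mathcal C$ consists of the vectors that send one unit of flow from layer $0$ to layer $J$ in each copy. We rescale to the unit ball in Lemma 4.

Let $E_j$ be the set of edges $l=(p,q)$ that enter layer $j$. For edge weights $a$, define the linear forms

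$$[a]_j(x)=\frac1m\sum_{l\in E_j}a_lx_l,\qquad M(x)=\frac1J\sum_{j=1}^J[1]_j(x).$$

On $\mathcal C$ we have $[1]_j=M=1$.

**The labels.** Each vertex $p$ in a layer $j\ge1$ independently receives three independent variables:

- a number $w_p$ with density $\frac12e^{-|w|}$;
- a uniform sign $\xi_p\in\{-1,1\}$;
- a flag, present with probability $J^{-4}$.

Its plus and minus labels are $w_p^\pm=w_p\pm\gamma_j\xi_p$. A vertex is *special* if it is flagged and $w_p\ge2\ell+1$. Let $O$ be the set of edges that enter special vertices.

Let $\pi(w)=1/(1+e^{-\alpha(w-\ell)})$ and $\pi_p^\pm=\pi(w_p^\pm)$. In layer $0$, set $\pi_p^\pm=1$. For $l=(p,q)$, put

$$\omega_l^\pm=\pi_p^\pm(1-\pi_q^\pm),\qquad\omega_l=\tfrac12(\omega_l^++\omega_l^-),\qquad\tilde\omega_l=\tfrac12(\omega_l^+-\omega_l^-).$$

Define $A_j=[\omega]_j$, $D_j=[\tilde\omega]_j$ and $A_j^\pm=A_j\pm D_j$. For $j\ge2$, define $S_j=[\xi_p\omega_l]_j$.

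**The switch.** Fix odd $C^2$ functions $\sigma,\chi$ such that $\sigma=1$ on $[1,\infty)$, $\chi$ is the identity on $[-1,1]$, and $\chi$ is constant on $[2,\infty)$. For $j\ge2$, let

$$B_j=A_j\Big(1+5\alpha\gamma_j^2\;\sigma\Big(\frac{10S_j}{\gamma_jA_j}\Big)\,\chi\Big(\frac{D_j}{5\alpha\gamma_j^2A_j}\Big)\Big), \tag{4}$$

with $B_j=0$ when $A_j=0$. For the first layer, let $B_1=A_1+\vartheta D_1$, where $\vartheta\in[-1,1]$ is a parameter.

**The objective.** Fix a nondecreasing $C^1$ function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\zeta'\le2$. Define three convex $C^2$ functions by

$$\begin{aligned}
&h(0)=0,&&h'(B)=\tfrac13(B/J^2)^{\nu/3}\zeta(B/\eta),\\
&\varphi(0)=1,\ \varphi'(0)=-1,&&\varphi''(y)=e^{-y}\big(1-\zeta(y/\eta)\big),\\
&\psi(2\eta)=2\eta,&&\psi'(H)=\zeta(H/\eta).
\end{aligned}$$

On $\mathcal X_0=\{x\in\mathcal X:M(x)\le J\}$, set

$$y=\frac{1-\eta}J\sum_j[\mathbf 1_O]_j,\qquad N=M-y-\frac1J\sum_jh(B_j),\qquad F^\vartheta=1-\psi\big(e^{-N}\varphi(y)\big). \tag{5}$$

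Write $F^\pm$ for $\vartheta=\pm1$. We also use the reference functions

$$\tilde F^\pm=1-\psi\Big(\exp\Big(-M+\frac1J\sum_jh(A_j^\pm)\Big)\Big).$$

Outside $\mathcal X_0$, all these functions are set to the constant $1-\psi(0)$. Note that $\tilde F^+$ depends only on the plus labels.

The next lemma shows that the curvature of $h$ outweighs the non-convexity of the switch. We write $\partial_l=m\,\partial/\partial x_l$.

**Lemma 3.** *On $\mathcal X_0$, each $h(B_j)$ is $C^2$, and for all $l,l'\in E_j$,*

$$0.9A_j\le B_j\le1.1A_j,\qquad0\le\partial_lh(B_j)\le\omega_l/2,\qquad0\le\partial_l\partial_{l'}h(B_j)\le2J^2 .$$

**Lemma 4.** *After $\mathcal X$ and $\mathcal C$ are scaled by $1/\sqrt{mJ}$, the set $\mathcal C$ lies in the unit ball, and $F^\pm$ satisfy Assumptions 2 and 3. Moreover, $0\le F^\pm\le1$ and $|F^+-F^-|\le\eta$. With probability at least $1-\eta$, some $x\in\mathcal C$ has both $F^+(x)\ge1-4\eta$ and $F^-(x)\ge1-4\eta$.*

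The last two lemmas show that queries to $F^+$ almost never reveal more than the plus labels, and that any good output based on those labels correlates with the hidden signs.

**Lemma 5.** *Fix $x\in\mathcal X$ and condition on all plus labels. With probability at least $1-\eta/(Q+1)$, the functions $F^+$ and $\tilde F^+$ have the same value and gradient at $x$.*

**Lemma 6.** *Let $W=\frac2J\sum_{j>J/2}[\xi_q]_j$. Let $x\in\mathcal C$ be a function of the plus labels and of independent randomness. If $\mathbb E\tilde F^+(x)\ge1-1/e-\epsilon-7\eta$, then $\mathbb EW(x)\ge0.57$.*

**Theorem 2.** *Let $\epsilon$ be sufficiently small and let $\nu,\delta,Q$ satisfy (3). There is $\kappa\le\epsilon^{-O(1/\nu)}$, depending only on $\epsilon$ and $\nu$, such that the following holds for every $d\ge\kappa^5\delta^{-2}\ln Q$ and every connected network with $n\ge2$.*

*Suppose a randomized method makes at most $Q$ queries in total and uses fewer rounds than half the diameter. Suppose also that it guarantees $\mathbb EF(x_i)\ge(1-1/e-\epsilon)F(x^*)$ at every node on every $(d,\kappa,\delta)$-instance. Then on some such instance, two nodes $i,i'$ satisfy*

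$$\mathbb E\|x_i-x_{i'}\|_1\ge\tfrac12\max_{x\in\mathcal C}\|x\|_1,\qquad\mathbb E\|x_i-x_{i'}\|>1/\kappa .$$

**Remark 1.** When $\delta\le\epsilon/8$, one node can solve its own problem and broadcast the answer, using as many rounds as the diameter. In the setting of Theorem 2, the round complexity therefore rises from zero to the order of the diameter while $\delta$ is still exponentially small.

### 5.3 The Roles of Dimension and Queries

The next proposition shows why Theorem 2 must restrict $d$ and $Q$. Both parts apply known tools. Part (a) uses the random ball partition of Charikar et al. (1998), and part (b) uses a continuous form of the concave extension of Calinescu et al. (2007).

**Proposition 1.** *An $(\epsilon,\Delta)$-solution of every $(d,\kappa,\delta)$-instance can be found without communication in each of the following cases.*

*(a) With a shared seed and $O(\kappa/\epsilon)$ queries per node, if $\delta\le\epsilon^2\Delta/(320\kappa\sqrt d)$.*

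*(b) Deterministically with $(48\kappa/\epsilon)^d$ queries per node, if $\delta\le\epsilon\Delta^2/16$.*

Combining Theorem 1(a), Proposition 1(a) and Theorem 2 gives the threshold.

**Corollary 1.** *Let $\epsilon$ be sufficiently small, and let $\kappa=\exp(O(\ln^2(1/\epsilon)))$ be the value in Theorem 2 for $\nu=1/\ln(1/\epsilon)$. Give two nodes a shared seed and $(d\kappa)^{C}$ queries, where $C$ is a sufficiently large constant. Let $\delta^*$ be the supremum of the $\delta\le1$ for which they can find an $(\epsilon,1/\kappa)$-solution of every $(d,\kappa,\delta)$-instance without communication. For $d\ge2$,*

$$\max\Big\{e^{-\tilde O(1/\epsilon)},\ \frac{\kappa^{-O(1)}}{\sqrt d}\Big\}\le\delta^*\le\max\Big\{e^{-\Omega(1/\epsilon)},\ \kappa^{O(1)}\sqrt{\frac{\ln d}d}\Big\}.$$

## 6 Conclusion

Near the ratio $1-1/e$, agreement can require communication even when every node knows the global gradient to exponential accuracy. For query-efficient methods with a shared seed, in high dimension and at quasi-polynomial condition number, we determined the critical exponent up to logarithmic factors.

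Three cases remain open. For deterministic methods, the exponent lies between $1/\epsilon$ and $\tilde O(1/\epsilon^2)$. The lower bound uses flow constraints and a growing $\kappa$, so it does not cover cardinality constraints or bounded $\kappa$. It also concerns systematic differences between gradients, and does not settle the case of a common objective with unbiased noise.

## References

- Ahn, Jain, Ji, Kale, Netrapalli, Shamir (2022). Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. *NIPS*.
- Attia, Koren (2021). Algorithmic instabilities of accelerated gradient descent. *NeurIPS*.
- Calinescu, Chekuri, Pál, Vondrák (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Charikar, Chekuri, Goel, Guha, Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
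- Ene, Nguyen, Vladu (2019). Submodular maximization with matroid and packing constraints in parallel. *STOC*.
- Filmus, Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- Fu, Zhang, Tao (2026). A sharp barrier of consistent submodular maximization. arXiv:2609.09986.
- Gao, Xu, Vucetic (2021). Sample efficient decentralized stochastic Frank-Wolfe methods for continuous DR-submodular maximization. *IJCAI*.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Li, Liu, Vondrák (2020). A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*.
- Lu, Pedramfar, Aggarwal (2026). Dec-BFTRL. arXiv:2608.30271.
- McMeel, Yoshida (2020). Sensitivity analysis of monotone submodular function maximization. arXiv:2010.04281.
- Mokhtari, Hassani, Karbasi (2018). Decentralized submodular maximization: Bridging discrete and continuous settings. *ICML*.
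- Vondrák (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*
- Wan, Shen, Yu, Xue, Song (2026). Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.
- Xie, Zhang, Shen, Mi, Qian (2019). Decentralized gradient tracking for continuous DR-submodular maximization. *AISTATS*.
- Zhang, Deng, Chen, Hu, Yang (2022). Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*.
- Zhang, Yang, Karbasi, He (2023). Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *NeurIPS*.

## A Proofs

Assumptions 1–3 give $|F_i-F|\le\delta$ on $\mathcal C$. Hence, for $\varrho\in[0,1]$ and $x\in\mathcal C$,

$$F(x)-\varrho F(x^*)\ge F_i(x)-\varrho\max_{\mathcal C}F_i-2\delta. \tag{6}$$

### A.1 Proof of Lemma 1

*Proof.* The point $x^T$ is an average of points of $\mathcal C$, so it is feasible. Let $v^*$ maximize $f$ on $\mathcal C$. Put $p^t=x^t+c>0$, $r_l=p^{t+1}_l/p^t_l$ and

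$$e_t(z)=f^*-f(b+szx^t).$$

The point $b+szx^t$ lies below a point of $\mathcal C$, so $e_t(z)\ge0$.

First, we bound the gain of one step. Let $\Psi(x)=\int_0^1\mu_{t+1}(z)f(b+szx)\,dz$. Join $x^t$ to $x^{t+1}$ by the path

$$x(r)=x^t+\big((v^t/T)\wedge(r-1)p^t\big),\qquad r\ge1.$$

Since $x(r)\le rp^t$, for $z\le1/r$ we have

$$b+szx(r)\le(b+s\,\widehat{rz}\,x^t+c)\wedge u.$$

Also, $\mu_{t+1}(z/r)\ge r^{-(k-1)}e^{-(1-1/r)}\mu_{t+1}(z)\ge r^{-k}\mu_{t+1}(z)$. Restrict the integral for $\nabla\Psi$ to $z\le1/r$, apply DR-submodularity, and change variables. This gives

$$\nabla\Psi(x(r))\ge s\,r^{-(k+2)}g^t.$$

Coordinate $l$ of the path moves at speed $p_l^t$ until $r=r_l$. Therefore

$$\Psi(x^{t+1})-\Psi(x^t)\ge s\sum_lg_l^tp_l^t\int_1^{r_l}r^{-(k+2)}dr=\frac sTU_t(v^t). \tag{7}$$

Next, we compare with $v^*$. Let $o_l=v_l^*r_l^{-(k+2)}$. Concavity of $U_t$ and optimality of $v^t$ give

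$$U_t(v^t)\ge\langle\nabla U_t(v^t),v^t\rangle\ge\langle\nabla U_t(v^t),v^*\rangle-\lambda=\langle g^t,o\rangle-\lambda .$$

Define $a_l=v_l^*\int_0^1\nabla_lf(\tau v^*)\,d\tau\ge0$, so that $\sum_la_l=f^*$. Since $o\le v^*$,

$$f(o)=\int_0^1\langle\nabla f(\tau o),o\rangle\,d\tau\ge\sum_la_lr_l^{-(k+2)}\ge f^*-\Lambda_t,\qquad\Lambda_t:=(k+2)\sum_la_l\ln r_l .$$

The query point for $z$ is within $\theta+\|c\|\le2\theta\kappa$ of $b+szx^t$. By (2) and $\int z\mu_{t+1}\le e$,

$$\langle g^t,o\rangle\ge\int_0^1z\mu_{t+1}(z)e_t(z)\,dz-e(\Lambda_t+2\theta\kappa^2).$$

Substitute these bounds into (7) and use $(1-sz/T)\mu_{t+1}(z)\le\mu_t(z)$. We obtain

$$\int\mu_{t+1}e_{t+1}\le\int\mu_te_t+\frac sT\big(e\Lambda_t+2e\theta\kappa^2+\lambda\big). \tag{8}$$

Finally, the terms $\Lambda_t$ telescope. We have $a_l\le v_l^*\nabla_lf(0)\le v_l^*c_l/\theta$, so Jensen's inequality gives

$$\sum_t\Lambda_t=(k+2)\sum_la_l\ln\Big(1+\frac{x_l^T}{c_l}\Big)\le(k+2)f^*\ln\Big(1+\frac{\langle v^*,x^T\rangle}{\theta f^*}\Big)\le(k+2)f^*\ln\frac5\theta .$$

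Summing (8) leaves an error of at most $s(0.04\epsilon f^*+0.02\epsilon)\le s\epsilon f^*/8$. ∎

### A.2 Proof of Lemma 2

*Proof.* Mark the second node's variables with primes. Both nodes use the same $s$, and $\|c-c'\|\le\delta$. Suppose that $\delta$, $\|b-b'\|$ and $\|x^t-x'^t\|$ are all at most $E$. Corresponding query points then differ by at most $3E$. Writing $p=x^t+c$, we get

$$\|g^t-g'^t\|\le e(\delta+3\kappa E)\le4e\kappa E,\qquad\|p-p'\|\le2E .$$

We have $\nabla_lU_t(v)=g_l^t\big(p_l/(p_l+v_l/T)\big)^{k+2}$. The second factor lies in $[0,1]$, and its derivative in $p_l$ lies in $[0,(k+2)/p_l]$. Moreover, $g_l^t\le e\nabla_lf(0)\le ep_l/\theta$. Applying these facts to the run with the smaller $p_l$ gives

$$|\nabla_lU_t(v)-\nabla_lU'_t(v)|\le|g_l^t-g_l'^t|+\frac{e(k+2)}\theta|p_l-p_l'| .$$

Adding the optimality conditions of the two $\lambda$-strongly concave problems yields

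$$\|v^t-v'^t\|\le\lambda^{-1}\sup_{v\in\mathcal C}\|\nabla U_t(v)-\nabla U_t'(v)\|\le(k\kappa/\epsilon)^{O(1)}E .$$

Thus each of the $PT$ inner steps multiplies $E$ by at most $(k\kappa/\epsilon)^{O(1)}$. Each update of $b$, and the output step, multiplies it by at most $2$. Initially we may take $E=\delta$. ∎

### A.3 Proof of Theorem 1

*Proof.* For large $C_0$ we have $\delta\le\epsilon/8$, so $f^*\ge1/4$ at every node. By induction, $b\in(1-s)\mathcal C$ throughout, and the output is feasible.

For (a), let $b_j,s_j$ be the values after $j$ phases, and put $Y_j=e^{-s_j}(f^*-f(b_j))$. Since $\mathbb Es_j=2^{-j}$, Lemma 1 gives

$$\mathbb EY_{j+1}\le\mathbb EY_j+2^{-j}\epsilon f^*/8.$$

Hence $\mathbb EY_P\le(1/e+\epsilon/4)f^*$. We also have $f^*-f(b_P)\le Y_P+s_Pf^*$, and the output lies above $b_P$. Its expected value is therefore at least $(1-1/e-\epsilon/2)f^*$.

For (b), use $f(zx^T)\le f(x^T)$ and $\mathbb Ee^z\ge e^{k/(k+1)}$ in Lemma 1. This gives

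$$f^*-f(x^T)\le e^{-1+\epsilon/8}(1+\epsilon/8)f^*\le(1/e+\epsilon/2)f^* .$$

In both cases, (6) gives the guarantee for $F$. The distance bound follows from Lemma 2, because $PT=O(\epsilon^{-1}\ln^2(\kappa/\epsilon))$ in (a) and $PT=O(\epsilon^{-2}\ln(\kappa/\epsilon))$ in (b). Each node makes $1+PT/\theta$ queries. ∎

### A.4 Proof of Lemma 3

In Sections A.4–A.8 we use the unscaled coordinates unless stated otherwise. Since $\epsilon$ is small, $J$ exceeds any required universal constant.

*Proof.* The functions $\ln\pi$ and $\ln(1-\pi)$ are $\alpha$-Lipschitz. For $l\in E_j$ this gives $|\ln(\omega_l^+/\omega_l^-)|\le4\alpha\gamma_j$, and hence

$$|\tilde\omega_l|\le2\alpha\gamma_j\omega_l. \tag{9}$$

Let $j\ge2$ and $A_j>0$. Put $\Gamma(Y_1,Y_2)=\sigma(Y_1)\chi(Y_2)$ and

$$Y=\Big(\frac{10S_j}{\gamma_jA_j},\ \frac{D_j}{5\alpha\gamma_j^2A_j}\Big),\qquad z_l=\Big(\frac{10\xi_p}{\gamma_j},\ \frac{\tilde\omega_l}{5\alpha\gamma_j^2\omega_l}\Big)-Y .$$

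By (9) and $|S_j|\le A_j$, we have $\|z_l\|\le21/\gamma_j$. Differentiating (4) gives

$$\partial_lB_j=\omega_l\Big(1+5\alpha\gamma_j^2\big(\Gamma(Y)+\langle\nabla\Gamma(Y),z_l\rangle\big)\Big),\qquad\partial_l\partial_{l'}B_j=5\alpha\gamma_j^2\,\frac{\omega_l\omega_{l'}}{A_j}\,z_l^\top\nabla^2\Gamma(Y)z_{l'} .$$

The function $\Gamma$ and its first two derivatives are bounded by universal constants. Since $\alpha=\nu/C_1$, we can fix $C_1$ so that

$$\Big|\frac{B_j}{A_j}-1\Big|,\quad\Big|\frac{\partial_lB_j}{\omega_l}-1\Big|,\quad\frac{A_j|\partial_l\partial_{l'}B_j|}{\omega_l\omega_{l'}}\quad\text{are all at most }\frac\nu{12}. \tag{10}$$

For $C_1\ge24$, the same bounds hold for the linear function $B_1$, by (9).

On $\mathcal X_0$ we have $A_j\le[1]_j\le J^2$. For $0\le B\le1.1J^2$, the definition of $h$ gives

$$0\le h'(B)\le0.4,\qquad h''(B)\le J^2,\qquad Bh''(B)\ge\tfrac\nu3h'(B).$$

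Moreover, $h$ vanishes on $[0,\eta]$. Thus $h(B_j)$ vanishes near $A_j=0$ and is $C^2$. These facts and (10) give the bounds on $\partial_lh(B_j)$ and the upper bound on $\partial_l\partial_{l'}h(B_j)$. For the remaining bound,

$$\partial_l\partial_{l'}h(B_j)=h''\,\partial_lB_j\,\partial_{l'}B_j+h'\,\partial_l\partial_{l'}B_j\ge h'\,\frac{\omega_l\omega_{l'}}{A_j}\Big(\frac\nu3\cdot\frac{0.81}{1.1}-\frac\nu{12}\Big)\ge0 .\qquad∎$$

### A.5 Proof of Lemma 4

*Proof.* In this proof, a subscript $l$ on $M,y,N,H$ or $F^\vartheta$ denotes the derivative $J\partial_l$. Thus $M_l=1$ and $y_l=(1-\eta)\mathbf 1_O(l)$. For $y\ge0$, the definition of $\varphi$ gives

$$\varphi(y)\le e^{-y},\qquad-1\le\varphi'(y)\le-1+2\eta,\qquad0\le\varphi''(y)\le1 .$$

Every $l\in O$ has $\omega_l\le1-\pi(2\ell)\le J^{-5}\le\eta$. Lemma 3 therefore shows that, on $\mathcal X_0$,

$$N_l\ge0,\qquad\tfrac12\le N_l+y_l\le1,\qquad0\le-N_{ll'}\le2J^3 .$$

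It follows that $N\ge0$ and $H:=e^{-N}\varphi(y)\le e^{-M/2}$. For $J/2\le M\le J$ we get $H<\eta$, and $\psi$ is constant there. So $F^\vartheta$ is $C^2$ on all of $\mathcal X$. It takes values in $[0,1]$, and $F^\vartheta(0)=0$.

We now check the signs of the derivatives. They vanish unless $H>\eta$, and in that case $0<\varphi\le1$. Then

$$H_l=-e^{-N}(\varphi N_l-\varphi'y_l)\in[-1,0],$$

$$H_{ll'}=e^{-N}\big(\varphi(N_lN_{l'}-N_{ll'})-\varphi'(N_ly_{l'}+N_{l'}y_l)+\varphi''y_ly_{l'}\big)\in[0,1+2J^3].$$

Since $0\le\psi'\le1$ and $0\le\psi''\le2J^2$, we obtain

$$0\le F^\vartheta_l\le1,\qquad-3J^3\le F^\vartheta_{ll'}\le0 .$$

Thus $F^\vartheta$ is monotone and DR-submodular.

Next, we vary $\vartheta$. By (9), $|D_1|\le\gamma J^2$, and $|\tilde\omega_l|\le\gamma$ on $E_1$. Hence $|\partial_\vartheta N|\le\gamma J$ and $|\partial_\vartheta N_l|\le2\gamma J^4$. Where $H>\eta$, it follows that $|\partial_\vartheta H|\le\gamma J$ and $|\partial_\vartheta H_l|\le\gamma J+2\gamma J^4$. Integrating over $\vartheta\in[-1,1]$ gives

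$$|F^+-F^-|\le2\gamma J\le\eta,\qquad|F_l^+-F_l^-|\le6\gamma J^4 .$$

Every $x\in\mathcal C$ has $\|x\|^2\le\|x\|_1=mJ$. After scaling, the gradient has entries $F_l^\vartheta/\sqrt{mJ}$ and the Hessian has entries $F^\vartheta_{ll'}/(mJ)$. There are $mJK^2$ coordinates. The gradient norm is thus at most $K\le\kappa$, and the Hessian norm is at most $3J^3K^2\le\kappa$. The two gradients differ by at most $6\gamma J^4K\le\delta$.

Finally, a given layer $j\ge1$ of a given copy has no special vertex with probability at most

$$\exp\big(-\tfrac12KJ^{-4}e^{-2\ell-1}\big)\le e^{-J/6}\le\eta^2.$$

By Markov's inequality, with probability at least $1-\eta$, at most an $\eta$ fraction of these layers lack one. In each copy, route the flow through a special vertex of every layer that has one. Then $y\ge(1-\eta)^2$, so $\varphi(y)\le1-(1-2\eta)y\le4\eta$. Hence $H\le4\eta$ and $F^\pm\ge1-4\eta$. ∎

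### A.6 Proof of Lemma 5

*Proof.* Both functions are constant near $x$ if $M(x)>J$, so assume $x\in\mathcal X_0$. All expectations below are conditional on the plus labels. The signs and flags remain independent under this conditioning.

For a vertex $p$ in layer $j$, the conditional probability of the sign $\xi$ is proportional to $e^{-|w_p^+-\gamma_j\xi|}$. Hence

$$|\mathbb E\xi_p|\le\tanh\gamma_j,\qquad\text{and}\qquad\mathbb E\xi_p=\tanh\gamma_j\ge\tfrac34\gamma_j\ \text{ if }w_p^+\ge\gamma_j. \tag{11}$$

First, we bound $\mathbb E\tilde\omega_l$. Let $g$ be $\pi$ or $1-\pi$. Then $|g'|\le\alpha g$ and $|g''|\le\alpha^2g$, with $\alpha\le1/20$. Since $w_p^-=w_p^+-2\gamma_j\xi_p$, Taylor's formula and (11) give

$$|\mathbb Eg(w_p^-)-g(w_p^+)|\le3\alpha\gamma_j^2\,g(w_p^+).$$

The two endpoints of an edge are independent. For $l\in E_j$ we therefore have

$$|\mathbb E\tilde\omega_l|\le\tfrac12\big((1+3\alpha\gamma_j^2)^2-1\big)\omega_l^+\le4\alpha\gamma_j^2\omega_l^+. \tag{12}$$

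Next, let $j\ge2$ and $l=(p,q)\in E_j$. Then

$$\mathbb E[\xi_p\omega_l]=\tfrac12\omega_l^+\,\mathbb E\xi_p+\tfrac12\,\mathbb E[\xi_p\pi_p^-]\;\mathbb E[1-\pi_q^-],\qquad\big|\mathbb E[\xi_p\pi_p^-]-\pi_p^+\mathbb E\xi_p\big|\le3\alpha\gamma_{j-1}\pi_p^+ .$$

If $w_p^+\ge\gamma_{j-1}$, the second term of $\mathbb E[\xi_p\omega_l]$ is nonnegative. The first is at least $\gamma_j\omega_l^+/6$, because $\gamma_{j-1}\ge\gamma_j/2$. Otherwise, $\omega_l^+\le\pi_p^+\le\pi(1)\le2J^{-5}$ and $\mathbb E[\xi_p\omega_l]\ge-1.1\gamma_j\pi_p^+$. In both cases,

$$\mathbb E[\xi_p\omega_l]\ge\gamma_j\big(\omega_l^+/6-3J^{-5}\big). \tag{13}$$

We now apply concentration over the $m$ independent copies. The quantities $S_j$ and $D_j$ are averages of terms bounded in absolute value by $K^2$ and $2\alpha\gamma_jK^2$, respectively. The quantity $y$ is at most the contribution to $M$ of edges that enter flagged vertices. This contribution is an average of terms in $[0,K^2]$, and its mean is at most $J^{-3}$.

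By (12), (13), $[1]_j\le J^2$ and Hoeffding's inequality, the bounds

$$y\le2J^{-3},\qquad S_j\ge\gamma_j\big(A_j^+/6-4J^{-3}\big),\qquad|D_j|\le\alpha\gamma_j^2\big(4A_j^++J^{-3}\big) \tag{14}$$

hold for all $j\ge2$, except with probability at most

$$4J\exp\Big(-\frac{m\gamma^2}{8J^6K^4}\Big)\le4JQ^{-J^2/8}\le\frac\eta{Q+1}.$$

Assume (14), and recall from (9) that $0.9A_j\le A_j^+\le1.1A_j$. There are two cases for each $j\ge2$.

- If $A_j^+\le\eta/2$, then $B_j<\eta$. Both $h(B_j)$ and $h(A_j^+)$ vanish near $x$.
- If $A_j^+>\eta/2$, then (14) gives $S_j>\gamma_jA_j/10$ and $|D_j|<5\alpha\gamma_j^2A_j$. By (4), $B_j=A_j+D_j=A_j^+$ near $x$.

Also, $B_1=A_1^+$ by definition, and $\varphi(y)=e^{-y}$ near $x$ because $y<\eta$. Substituting into (5) shows that $F^+=\tilde F^+$ near $x$. ∎

### A.7 Proof of Lemma 6

*Proof.* First, we check that $\gamma_j=1$ for $j>J/2$. We have $\epsilon^{-(1-\nu)}/800\le J\le1/\epsilon$, so (3) gives $\delta\ge2^{-J/4}$. Also, $\ln\kappa=O(\nu^{-1}\ln J)=O(\ln^2(1/\epsilon))$, so $\kappa\le2^{J/4}$ for small $\epsilon$. Hence $\gamma\ge2^{-J/2}$, as required.

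Put $\Pi=\frac1J\sum_jh(A_j^+)$ and $Z=\sum_jA_j^+$. On $\mathcal C$,

$$\tilde F^+=1-e^{-1+\Pi}\le1-1/e-\Pi/e.$$

The hypothesis and Jensen's inequality give

$$h(\mathbb EZ/J)\le\mathbb E\Pi\le e(\epsilon+7\eta)<\frac{J^{-1-\nu}}{130}\le\frac1{32J}\,h'\Big(\frac1{32J}\Big)\le h\Big(\frac1{16J}\Big).$$

Therefore $\mathbb EZ\le1/16$. Flow conservation and $\pi_p^+-\pi_q^+\le\omega_l^+$ imply

$$[1-\pi_q^+]_j=\sum_{j'\le j}[\pi_p^+-\pi_q^+]_{j'}\le Z .$$

Let $q$ lie in a layer $j>J/2$. If $w_q^+<1$, then $1-\pi_q^+\ge1/2$. So (11) gives, in all cases,

$$\mathbb E[\xi_q\mid\text{plus labels}]\ge\tanh(1)\,\big(1-4(1-\pi_q^+)\big).$$

Given the plus labels, $x$ is independent of the signs. Consequently,

$$\mathbb E\,[\xi_q]_j(x)\ge\tanh(1)\,(1-4\,\mathbb EZ)\ge\tfrac34\tanh(1)>0.57 .$$

Averaging over $j>J/2$ proves the claim. ∎

### A.8 Proof of Theorem 2

*Proof.* Our parameters satisfy $\kappa\le\epsilon^{-O(1/\nu)}$ and $d_0\le2J^9K^6\gamma^{-2}\ln Q\le\kappa^5\delta^{-2}\ln Q$. If $d>d_0$, add coordinates that vanish on $\mathcal C$ and do not affect the objectives.

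Choose nodes $i,i'$ at maximum distance. Give $F^+$ to every node closer to $i$ than to $i'$, and $F^-$ to the rest. Let $\mathcal E$ be the event in Lemma 4. On $\mathcal E$, this is a $(d,\kappa,\delta)$-instance after scaling, with optimum at least $1-4\eta$.

The number of rounds is less than half the diameter, so only nodes holding $F^+$ can influence node $i$. Its output $x^+$ is therefore the output of a randomized procedure with at most $Q$ queries to $F^+$. Likewise, the output $x^-$ of node $i'$ uses only $F^-$. We extend these procedures to all other oracles by stopping after $Q$ queries and returning a default feasible point when necessary.

The approximation guarantee and Lemma 4 give

$$\mathbb EF^+(x^+)\ge(1-\eta)(1-4\eta)(1-1/e-\epsilon)-\eta\ge1-1/e-\epsilon-6\eta .$$

Run the first procedure with the same randomness on $\tilde F^+$, and call its output $\tilde x^+$. Its queries and output are determined by that randomness and the plus labels. Apply Lemma 5 to these at most $Q+1$ points. With probability at least $1-\eta$, the two runs coincide and $F^+(x^+)=\tilde F^+(\tilde x^+)$.

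Thus $\tilde x^+$ satisfies the hypothesis of Lemma 6. Since $|W|\le1$ on $\mathcal C$,

$$\mathbb EW(x^+)\ge0.57-2\eta .$$

Negating all signs preserves the distribution of the instance. It exchanges the plus and minus labels and negates $W$, $S_j$ and $D_j$. Because $\sigma$ and $\chi$ are odd, it leaves $B_j$ unchanged for $j\ge2$, and so it exchanges $F^+$ with $F^-$. The same argument therefore gives $\mathbb EW(x^-)\le-0.57+2\eta$. Hence

$$\mathbb E\big[(W(x^+)-W(x^-))\mathbf 1_{\mathcal E}\big]\ge1.14-6\eta\ge1 .$$

Fix an instance in $\mathcal E$ on which $W(x^+)-W(x^-)$ has expectation at least $1$ over the method's randomness. Since $|W(x)-W(x')|\le2\|x-x'\|_1/(mJ)$,

$$\mathbb E\|x^+-x^-\|_1\ge\frac{mJ}2=\frac12\max_{x\in\mathcal C}\|x\|_1 .$$

By Cauchy–Schwarz, the expected Euclidean distance after scaling is at least $\frac{mJ}{2\sqrt{d_0}\sqrt{mJ}}=\frac1{2K}>\frac1\kappa$. ∎

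### A.9 Proof of Proposition 1

*Proof.* Write $f=F_i$ and $f^*=\max_{\mathcal C}f$. In both parts $\delta\le\epsilon/8$. By (6), a value of $(1-1/e)f^*-\epsilon/4$ is sufficient.

(a) Put $T=\lceil4\kappa/\epsilon\rceil$ and $\rho=\epsilon/16$. For each $t$, the seed supplies a fresh sequence of independent uniform points in the ball of radius $\kappa+1$. Starting from $x^0=0$, let $g$ be the first of these points within $\rho$ of $\nabla f(x^t)$. Set $x^{t+1}=x^t+v/T$, where $v$ maximizes $\langle g,v\rangle$ on $\mathcal C$ under a common tie-breaking rule. By (2) and smoothness,

$$f(x^{t+1})\ge f(x^t)+\frac{f^*-f(x^t)-2\rho}T-\frac\kappa{2T^2}.$$

Hence $f(x^T)\ge(1-1/e)f^*-\epsilon/4$.

Two nodes with the same $x^t$ use balls of radius $\rho$ whose centers are within $\delta$. Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. The symmetric difference of the two balls has volume at most $2\delta\rho^{d-1}V_{d-1}$, and $V_{d-1}/V_d\le\sqrt d$. So the nodes select different points with probability at most $2\delta\sqrt d/\rho$. A union bound over $t$ shows that their outputs have expected distance at most $4T\delta\sqrt d/\rho\le\Delta$.

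(b) Put $\rho=\epsilon/(16\kappa)$. Let $\mathcal Y$ be a common $\rho$-net of $\{zv:z\in[0,1],v\in\mathcal C\}$, contained in that set and of size at most $(3/\rho)^d$. Define the concave function

$$f^\sharp(v)=\min_{y\in\mathcal Y}\{f(y)+\langle\nabla f(y),v\rangle\}.$$

By (2), $f^\sharp\ge f$. For $v\in\mathcal C$ and $z\in[0,1]$, we also have $f(zv)+\frac d{dz}f(zv)\ge f^\sharp(v)-2\kappa\rho$. Multiplying by $e^{z-1}$ and integrating gives

$$f(v)\ge(1-1/e)\big(f^\sharp(v)-2\kappa\rho\big).$$

Each node outputs the maximizer of $f^\sharp(v)-\frac\epsilon8\|v\|^2$ on $\mathcal C$. Its value is at least $(1-1/e)f^*-\epsilon/4$. The surrogates of two nodes differ by at most $2\delta$ on $\mathcal C$. Strong concavity then gives $\frac\epsilon4\|x_i-x_{i'}\|^2\le4\delta$, so $\|x_i-x_{i'}\|\le\Delta$. ∎
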